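\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Three-Profile Proof of a Budget-Balance Impossibility for Electric Vehicle Charging with Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main impossibility result of Su, Ju, Moura, and Sastry on two-stage electric vehicle (EV) charging. Suppose that every rationalizable day-ahead outcome can occur, and that on some set of valuation profiles two EVs are the only contenders for a session, with valuations ranging over a common interval. Then incentive compatibility, efficiency, reservation awareness, and budget balance cannot hold together. The original proof invokes the Myerson--Satterthwaite theorem. We give a self-contained proof that selects three profiles by the pigeonhole principle and compares payments among them, as Osogami, Wasserkrug, and Shamash did for two traders. The proof uses two incentive inequalities, which is the fewest possible, and the given set of profiles need not be a product. A separate argument weakens the hypothesis on ties.
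\end{abstract}

\section{Introduction}
\subsection{Background}
A charging station that accepts reservations from electric vehicles (EVs) faces two demands on the day of service. The first is to move each session to the EV that now values it most. The second is to leave every EV at least as well off as her reservation would. Su, Ju, Moura, and Sastry \cite{su} modeled this situation as a day-ahead market followed by a real-time market. The first and central of their three impossibility results \cite[Proposition 2]{su} concerns two EVs that contend for one session with overlapping valuations. If any rationalizable reservation can occur, an incentive-compatible mechanism that meets both demands must sometimes run a deficit.

We prove this result directly from the definitions. Earlier proofs of such deficits fall into two groups, which we discuss in turn.

\subsection{Proofs through Payment Formulas}
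The proof in \cite{su} passes to bilateral trade and cites the theorem of Myerson and Satterthwaite \cite{ms}. That theorem derives an envelope formula for each trader's utility and integrates it against the prior densities. The textbook argument for dominant strategies instead shows that incentive compatibility forces Vickrey--Clarke--Groves payments \cite[Chapter 9]{agt}. Deficits have also been studied under general property rights \cite{sw} and in trading networks \cite{yenmez}.

However, a payment formula is more than we need, since a deficit at one profile already violates budget balance.

\subsection{Proofs with Finitely Many Profiles}
The closest argument is that of Osogami, Wasserkrug, and Shamash \cite[Theorem 2]{ows}, who treat two traders and one trade. They take three profiles at which trade occurs, equate payments using four incentive inequalities, and bound the payments by individual rationality. Our payment comparison is theirs with two of the four inequalities removed. For two traders and one trade, this is our only saving.

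The EV result presents a further obstacle. Its hypothesis describes efficient allocations only on a set $U$ of profiles, and within $U$ the valuations of other EVs and other sessions may vary arbitrarily. A single misreport can therefore leave $U$ and send the session to a third EV (Example \ref{ex: mix}). This issue does not arise in \cite{ows}, and the reduction in \cite{su} does not address it.

\subsection{Proposed Proof}
We make three contributions, with proofs in the Appendix.
\begin{enumerate}
\item We prove \cite[Proposition 2]{su} in two short steps, without priors, integrals, payment formulas, or any result from mechanism design. The first step, a pigeonhole argument, removes the obstacle above.
\item We show that the other three properties can always be met if, at each profile, only one EV's incentives are checked. Hence no proof uses fewer incentive inequalities or profiles than ours.
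\item We show that the impossibility persists under a weaker hypothesis that permits arbitrary ties among efficient allocations.
\end{enumerate}

\begin{remark}
Appendix \ref{app: main} is the entire proof of the main result. It does not depend on the second or third contribution.
\end{remark}

\section{System Model}
We recall the part of the model in \cite{su} that the result involves.

\subsection{Formal Definitions}
\emph{\textbf{Bundles and Allocations: }}A station with $N$ ports and $T$ slots serves a finite set $I$ of EVs. A \emph{bundle} is a run of consecutive slots. The set of bundles is $\mathbb{T}$, and bundle $1$ is empty. An allocation $y_\ell \in \{0,1\}^{|\mathbb{T}|}$ is the indicator vector of the bundle that EV $\ell$ receives. The finite set $X$ consists of the allocation profiles $y = (y_\ell)_{\ell \in I}$ that use each slot at most $N$ times.

\emph{\textbf{Valuations: }}EV $\ell$ has a private valuation $v_\ell \in V_\ell \subseteq \mathbb{R}_+^{|\mathbb{T}|}$ with $v_{\ell,1} = 0$, and $V = \prod_{\ell \in I} V_\ell$. If she receives $y_\ell$ and pays $p_\ell$, her utility is $v_\ell^T y_\ell - p_\ell$. For any $v \in \mathbb{R}^{|\mathbb{T}||I|}$, we write social welfare and its set of maximizers as
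\begin{equation*}
W(v,y) = \sum_{\ell \in I} v_\ell^T y_\ell, \qquad X^*(v) = \arg\max_{y \in X} W(v,y).
\end{equation*}

\subsection{Two-Period Mechanism}
Day-ahead bids determine reservations $x(0) \in X$ and payments $p(0)$. This outcome is \emph{rationalizable} if, for some $v \in V$, we have $x(0) \in X^*(v)$ and $0 \le p_\ell(0) \le v_\ell^T x_\ell(0)$ for all $\ell$.

\begin{assumption}[{\cite[Assumption 1]{su}}]
\label{assump}
The day-ahead outcomes that can occur are exactly the rationalizable ones.
\end{assumption}

In particular, $(y, \mathbf{0})$ can occur whenever $y \in X^*(v)$ for some $v \in V$.

The EVs then learn their valuations and bid again. With the day-ahead bids fixed, $x(v) \in X$ denotes the final allocation profile under real-time bids $v$, and $p_\ell(v) \in \mathbb{R}$ denotes EV $\ell$'s payment summed over both periods.

\subsection{Normative Properties}
\begin{definition}
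\label{def: properties}
A mechanism has one of the following properties if the corresponding condition holds after all day-ahead bids, for all $v \in V$ and $\ell \in I$.
\begin{itemize}
\item Incentive compatibility (IC): for every $v' \in V$ that differs from $v$ only in EV $\ell$'s valuation,
\begin{equation}
\label{eq: ic}
v_\ell^T x_\ell(v) - p_\ell(v) \ge v_\ell^T x_\ell(v') - p_\ell(v').
\end{equation}
\item Efficiency (Eff): $x(v) \in X^*(v)$.
\item Reservation awareness (RA):
\begin{equation*}
v_\ell^T x_\ell(v) - p_\ell(v) \ge g_\ell := v_\ell^T x_\ell(0) - p_\ell(0).
\end{equation*}
\item Budget balance (BB): $\sum_{\ell \in I} p_\ell(v) \ge 0$.
\end{itemize}
\end{definition}

\begin{remark}
We impose nothing on real-time bids outside $V$. An impossibility under Definition \ref{def: properties} thus remains valid when the properties are required on the whole bid space.
\end{remark}

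\subsection{Outline}
Section \ref{sec: main} states the main result, and Table \ref{table: compare} compares its proof with earlier arguments. Section \ref{sec: minimal} shows that both incentive inequalities are needed. Section \ref{sec: ties} treats ties.

\begin{table}[t]
\caption{Arguments for a budget deficit.}
\label{table: compare}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Proof & Setting handled & Integration & IC inequalities \\
\hline
\cite{su}, via \cite{ms} & Bilateral subproblem & Yes & Continuum \\
\hline
\cite{ows} & Two traders & No & 4 \\
\hline
Proposed & Arbitrary $I$ and $U$ & No & 2 \\
\hline
\end{tabular}
\end{table}

\section{The Impossibility Result}
Fix distinct EVs $i$ and $j$, a bundle $k \ge 2$, and $x^F \in X$. We define two allocation profiles, both of which give $x^F_\ell$ to every $\ell \notin \{i,j\}$. Profile $A$ gives bundle $k$ to $i$ and nothing to $j$, and profile $B$ does the reverse. They occupy the same slots, so if one is feasible, both are. Moreover,
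\begin{equation}
\label{eq: diff}
W(v,B) - W(v,A) = v_{j,k} - v_{i,k}, \quad \forall v \in V.
\end{equation}

\subsection{Budget Balance}
\label{sec: main}
The source of the deficit is visible in a variant of \cite[Example 1]{su}.

\begin{example}
\label{ex: two}
There is one slot and one port, and valuations range over $[0,10]$. EV 1 has reserved the slot for free and values it at 7, while EV 2 values it at 10. If EV 1 valued it at 9, she would still give it up, and RA would entitle her to at least 9. She can bid 9, so by IC she receives at least 9 when truthful. Likewise, EV 2 can bid 8 and still win, so she pays at most 8. The operator loses at least 1.
\end{example}

The general statement is as follows.

\begin{proposition}[{\cite[Proposition 2]{su}}]
\label{prop: main}
Let Assumption \ref{assump} hold, and let $U \subseteq V$ and $a < b$ satisfy the following.
\begin{itemize}
\item (C1) For all $s, t \in [a,b]$, some $v \in U$ has $v_{i,k} = s$ and $v_{j,k} = t$.
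\item (C2) For all $v \in U$, we have $X^*(v) \subseteq \{A, B\}$.
\end{itemize}
Then IC, Eff, RA, and BB cannot all hold.
\end{proposition}

\begin{remark}
The second condition in \cite{su} asks for a unique welfare maximizer, equal to $A$ if $v_{i,k} \ge v_{j,k}$ and to $B$ otherwise. By (\ref{eq: diff}), however, $A$ and $B$ tie when $v_{i,k} = v_{j,k}$. Condition (C2) is the same condition with this unavoidable tie allowed.
\end{remark}

Example \ref{ex: two} does not carry over immediately, because (C2) says nothing about a profile reached by misreporting.

\begin{example}
\label{ex: mix}
Three EVs share one slot and one port, and each valuation lies in $[0,2]$. Let $U$ consist of the triples $(s, t, \max\{s,t\} - 0.1)$ with $s, t \in [1,2]$. Then (C1) and (C2) hold for EVs 1 and 2. Yet if EV 2 lowers her bid to $1.5$ at the profile $(1, 2, 1.9)$, the slot goes to EV 3.
\end{example}

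The remedy is to take the misreports from profiles of $U$ that lie close together. Such profiles exist because $U$ is uncountable.

\subsection{Number of Incentive Inequalities}
\label{sec: minimal}
The proof of Proposition \ref{prop: main} applies (\ref{eq: ic}) to two EVs at one true profile. This pattern cannot be avoided.

\begin{proposition}
\label{prop: minimal}
Fix a rationalizable day-ahead outcome and any map $\mu: V \to I$. There is a real-time rule $(x, p)$ on $V$ that satisfies Eff, RA, BB, and every instance of (\ref{eq: ic}) with $\ell = \mu(v)$.
\end{proposition}

Consequently, any inconsistent collection of the constraints in Definition \ref{def: properties} includes misreports by two different EVs from a common profile. It therefore involves at least two incentive inequalities and three profiles.

\subsection{Ties}
\label{sec: ties}
Condition (C2) can fail for harmless reasons, for instance when an idle slot of no value can be appended to a session. One may also prefer to assume nothing when $v_{i,k} = v_{j,k}$. The next result covers both situations.\footnote{One cannot simply exempt all profiles with ties. Take $T = N = |I| = 2$, and let each EV value all nonempty bundles equally. Every profile then has ties, and giving each EV a best bundle at no further charge satisfies all four properties.}

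\begin{proposition}
\label{prop: ties}
Let Assumption \ref{assump} and (C1) hold, and suppose that $A \in X^*(v)$ for every $v \in U$ with $v_{i,k} > v_{j,k}$. Then IC, Eff, RA, and BB cannot all hold.
\end{proposition}

\section{Conclusions}
We proved the budget-balance impossibility of \cite{su}, under its hypotheses, by comparing payments at three profiles. The holder of a reservation can overstate her valuation and her rival can understate hers, neither misreport alone changes the allocation, and the operator cannot afford to deter both. Under (C1) and (C2), our argument gives a positive deficit but no bound on its size, since the selected profiles may be very close. Finding conditions on $U$ that yield such a bound is a natural next step.

\appendices

\section{Proof of Proposition \ref{prop: main}}
\label{app: main}
We first find four profiles of $U$ whose entries can be mixed without disturbing (C2), and then repeat Example \ref{ex: two}.

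\begin{proof}
\emph{1) Selecting the profiles.} For each $s \in [a,b]$, use (C1) to pick $z^s \in U$ with $z^s_{i,k} = z^s_{j,k} = s$. By (C2) and (\ref{eq: diff}), $X^*(z^s) = \{A, B\}$. Since $X$ is finite and $W$ is continuous in $v$, the inclusion $X^*(v) \subseteq \{A,B\}$ holds throughout some box around $z^s$ with rational endpoints. There are only countably many such boxes, so one box $Q$ serves four values $s_1 < s_2 < s_3 < s_4$.

Let $v^{\alpha\beta}$ take EV $i$'s valuation from $z^{s_\alpha}$, EV $j$'s from $z^{s_\beta}$, and all others from $z^{s_1}$. Both $V$ and $Q$ are products, so $v^{\alpha\beta} \in V \cap Q$. By (\ref{eq: diff}), $X^*(v^{\alpha\beta}) = \{B\}$ whenever $\alpha < \beta$.

\emph{2) Comparing the payments.} Suppose that IC, Eff, and RA hold. Since $A \in X^*(z^{s_1})$, Assumption \ref{assump} lets us fix day-ahead bids with outcome $(A, \mathbf{0})$. By Eff, the final allocation is $B$ at each of $v^{14}$, $v^{34}$, and $v^{12}$. From $v^{14}$, EV $i$ can reach $v^{34}$ and EV $j$ can reach $v^{12}$ by misreporting, so
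\begin{align*}
p_i(v^{14}) &\overset{\text{IC}}{\le} p_i(v^{34}) \overset{\text{RA}}{\le} -s_3, \\
p_j(v^{14}) &\overset{\text{IC}}{\le} p_j(v^{12}) \overset{\text{RA}}{\le} s_2.
\end{align*}
Every other EV keeps her reserved bundle, so by RA she pays at most $0$. The total payment at $v^{14}$ is thus at most $s_2 - s_3 < 0$, and BB fails.
\end{proof}

\section{Proof of Proposition \ref{prop: minimal}}
We give EV $\mu(v)$ the whole gain from reallocation, following the idea of Groves \cite{groves}.

\begin{proof}
Choose $x(v) \in X^*(v)$, let $S(v) = W(v, x(v)) - W(v, x(0)) \ge 0$, and set
\begin{equation*}
p_\ell(v) = p_\ell(0) + v_\ell^T\big(x_\ell(v) - x_\ell(0)\big) - S(v)\,\mathbf{I}_{\ell = \mu(v)},
\end{equation*}
where $\mathbf{I}$ is the indicator function. EV $\ell$ has utility $g_\ell + S(v)\,\mathbf{I}_{\ell = \mu(v)}$, which gives RA. The payments sum to $\sum_\ell p_\ell(0) \ge 0$, which gives BB.

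Suppose that $\ell = \mu(v)$ misreports, producing $v'$. Since $S(v') \ge 0$, whatever $\mu(v')$ is, we have
\begin{equation*}
p_\ell(v') \ge p_\ell(0) - \sum_{r \ne \ell} v_r^T\big(x_r(v') - x_r(0)\big).
\end{equation*}
Her utility is then at most $g_\ell + W(v, x(v')) - W(v, x(0))$, which does not exceed her truthful utility $g_\ell + S(v)$.
\end{proof}

\section{Proof of Proposition \ref{prop: ties}}
Here we replace the pigeonhole principle with Ramsey's theorem \cite{ramsey}: if the $n$-element subsets of $\mathbb{N}$ are colored with finitely many colors, then some infinite set has all its $n$-element subsets of one color. Steps 1 and 2 follow the pattern of a standard argument on indiscernible sequences in model theory \cite{morley}.

\begin{proof}
Suppose that all four properties hold, and let $I = \{1, \dots, n\}$.

\emph{1) Selecting the profiles.} Choose $t_1 < s_1 < t_2 < s_2 < \cdots$ in $[a,b]$ and $z^r \in U$ with $z^r_{i,k} = s_r$ and $z^r_{j,k} = t_r$. Then $A \in X^*(z^r)$ for every $r$. For a tuple $m = (m_1, \dots, m_n)$ of distinct indices, let $z[m] = (z^{m_\ell}_\ell)_{\ell \in I} \in V$. The \emph{ranking} of $m$ orders the EVs by increasing $m_\ell$.

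An $n$-element set of indices and a ranking $\pi$ determine one tuple $m$. Color the set with the map $\pi \mapsto X^*(z[m])$. There are finitely many colors, so by Ramsey's theorem we may pass to a subsequence and renumber so that $X^*(z[m])$ depends only on the ranking $\pi$ of $m$. Call this set $O_\pi$.

\emph{2) The set $O_\pi$ does not depend on $\pi$.} Let EV $e$ immediately precede EV $f$ in $\pi$, and let $\pi'$ swap them. Such swaps connect all rankings, so it suffices to show $O_\pi \subseteq O_{\pi'}$.

Take $m$ with ranking $\pi$ and $m_f = m_e + 3$, and put $v = z[m]$. Obtain $w$ from $v$ by raising $e$'s index by 2 and lowering $f$'s by 2. Both changes together give ranking $\pi'$, while either one alone preserves $\pi$. Hence $X^*(w) = O_{\pi'}$, and for every $\ell \in I$ the profile $u^\ell = (w_\ell, v_{-\ell})$ has $X^*(u^\ell) = O_\pi$.

Let $C \in O_\pi$ and $D \in O_{\pi'}$, and fix day-ahead bids with outcome $(D, \mathbf{0})$. For each $\ell$, write $y = x(u^\ell)$. IC at $v$ and RA at $u^\ell$ give
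\begin{align*}
v_\ell^T x_\ell(v) - p_\ell(v) &\ge v_\ell^T y_\ell - p_\ell(u^\ell) \\
&\ge (v_\ell - w_\ell)^T y_\ell + w_\ell^T D_\ell \\
&= (v_\ell - w_\ell)^T C_\ell + w_\ell^T D_\ell.
\end{align*}
The equality holds because $(v_\ell - w_\ell)^T y_\ell = W(v,y) - W(u^\ell, y)$, and $y$ and $C$ are both efficient at both profiles. Summing over $\ell$ and using Eff and BB at $v$, we obtain
\begin{equation*}
W(v,C) \ge W(v,C) - W(w,C) + W(w,D).
\end{equation*}
Thus $W(w,C) \ge W(w,D)$, so $C \in O_{\pi'}$.

\emph{3) Averaging.} By Step 2, some $C$ is efficient at every $z[m]$. Let $\Delta(v) = W(v,C) - W(v,A)$, which is linear in $v$. As $m$ runs over the $n$ cyclic shifts of $(1, \dots, n)$, each EV receives each index once, so
\begin{equation*}
\sum_{m} \Delta(z[m]) = \sum_{r=1}^n \Delta(z^r) \le 0.
\end{equation*}
Every term on the left is non-negative because $C$ is efficient. For the shift with $m_i = 1$, we have $t_{m_j} > s_1$, so by (\ref{eq: diff}) the feasible profile $B$ is strictly better than $A$. That term is therefore positive, a contradiction.
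\end{proof}

\end{document}
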